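# Limits of the Unified Duality Scheme for Constrained Extremum Problems: Attained Minima, NP-Hardness and Plateaus

Claude

*Autonomous unpublished manuscript*

**Abstract** In the unified duality scheme of Zhu and Li, as in Wolfe duality, a multiplier is admissible only if the Lagrange function attains its infimum. We study how this requirement affects the characterization of a zero duality gap by lower semicontinuity of the perturbation function. For the classical Lagrange function, the admissible multipliers of a solvable smooth convex problem can form any $F_\sigma$ subset of the nonnegative orthant, while the perturbation function stays fixed and lower semicontinuous. The sufficiency theorem of Zhu and Li is therefore false as stated. Under all its hypotheses, deciding whether the gap vanishes is NP-hard, even for solvable convex problems with a rational objective function and two constraints besides bounds on the variables. We then consider arbitrary lower semicontinuous separation functions that satisfy the first two assumptions of the scheme and have a σ-compact parameter set. If such a function closes the gap for every solvable smooth convex problem with lower semicontinuous perturbation function and every reference point, then, for some parameter, it is constant on an open set. Conversely, a one-parameter function with such plateaus makes the characterization true for every problem with finite optimal value.

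**Keywords** Image space analysis · Separation function · Wolfe duality · Perturbation function · NP-hardness

## 1 Introduction

The subject of this paper is the dual problem that Zhu and Li [1, 2] attach to a constrained extremum problem. We ask how far its duality gap can be described by the perturbation function.

The image space analysis (for short, ISA) expresses optimality as the disjointness of two sets in the space of objective and constraint values, and obtains dual problems by separating them [3, 4]. It has been applied to Wolfe duality [5], to the zero duality gap property [6] and, recently, to dual attainment for the sharp augmented Lagrangian [7]. The scheme of [1] covers Lagrange-type, Wolfe and Mond–Weir duality at once. Following the pattern of Wolfe [8], it maximizes a generalized Lagrange function over pairs $(x,\pi)$ in which $x$ is an exact minimizer for the parameter $\pi$.

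For the ordinary sup–inf dual, the equivalence between a zero gap and lower semicontinuity of the perturbation function is known for large classes of nonlinear and augmented Lagrangians [9, 10]. Theorem 3.4 and Corollary 3.3 of [1] assert it for the unified scheme. Their proof identifies the two duals, and so overlooks the parameters for which no minimizer exists.

It is well known that a Lagrange function need not attain its infimum. The linear functionals that attain their infimum on a closed convex set can even form a nonconvex set; see [11, Sect. 23] and [12]. Klee [13] showed that the projections of finite-dimensional closed convex sets are the convex $F_\sigma$ sets. Ahmadi and Zhang [14] proved that testing attainment is NP-hard for nonconvex polynomial problems. To our knowledge, neither the complexity of the resulting gap for convex problems nor the separation functions able to remove it have been studied.

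We obtain three limits on what can replace the assertion of [1].

1. For the classical Lagrange function, no condition on the perturbation function characterizes a zero gap. Solvable smooth convex problems with one and the same perturbation function realize every $F_\sigma$ set of admissible multipliers. With $m$ constraints, $m+1$ variables suffice, and this number is optimal (Theorem 3.1).
2. For the same Lagrange function, no condition checkable in polynomial time characterizes a zero gap, unless P = NP. This holds for convex problems with two multipliers whose primal solution and ordinary dual function are known in closed form (Theorem 3.2).
3. Among lower semicontinuous separation functions that satisfy Assumptions $\mathcal A$ and $\mathcal B$ of [1] and have a σ-compact parameter set, only those with plateaus can restore the assertion for all problems (Theorem 3.3). One such function does restore it whenever the optimal value is finite (Theorem 3.4).

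Section 2 fixes the notation. Section 3 proves these results and shows that the gap disappears for solvable real-analytic convex problems on $\mathbb R^n$. Section 4 concludes.

## 2 Preliminaries and the Unified Duality Scheme

Let $X$ be a metric space, $f:X\to\mathbb R$ and $g=(g_1,\dots,g_m):X\to\mathbb R^m$. The primal problem is

$$\text{(P)}\qquad \min f(x),\quad\text{s.t.}\quad x\in X,\quad g_i(x)\ge0,\quad i=1,\dots,m,$$

and it is always assumed feasible. Vectors are ordered componentwise, $\mathbf 1$ is the vector of ones, $|\cdot|$ is the Euclidean norm, and $t_+:=\max\{t,0\}$. The perturbation function is

$$p(y):=\inf\{f(x)\mid x\in X,\ g(x)\ge y\},\qquad y\in\mathbb R^m.$$

We call (P) *solvable* iff it has a global minimum point, *convex* iff $X$, $f$ and all $-g_i$ are convex, and *smooth* iff $f$ and $g$ are $C^\infty$. We abbreviate "lower semicontinuous" to "lsc".

For a reference point $\bar x\in X$, put $A(x):=(f(\bar x)-f(x),g(x))$ and $\mathcal K:=A(X)$. A function $w:\mathbb R^{1+m}\times\Pi\to\mathbb R$ is a *regular weak separation function*, written $w\in\mathcal W_R(\Pi)$, iff

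$$\{(u,v)\mid w(u,v;\pi)>0\ \ \forall\pi\in\Pi\}=\{(u,v)\mid u>0,\ v\ge0\}.$$

The following assumptions are those of [1].

**Assumption $\mathcal A$.** One has $w(1,0;\pi)=1$ for all $\pi$. Moreover, $\inf_\pi w(u,v;\pi)$ equals $u$ if $v\ge0$, and $-\infty$ otherwise.

**Assumption $\mathcal B$.** Each $w(\cdot;\pi)$ is lsc and nondecreasing on $\mathbb R^{1+m}$.

**Assumption $\mathcal C$.** One has $\Pi=\mathbb R^m_+$ (written $\{1\}\times\mathbb R^m_+$ in [1]), and there is $a>0$ with $w(u,v;\pi)\le\min\{u,a\pi_1v_1,\dots,a\pi_mv_m\}$ on $\mathcal K\times\Pi$.

Under Assumption $\mathcal A$, the generalized Lagrange function of [1] and the ordinary dual function are

$$L_w(x,\pi)=f(\bar x)-w(A(x);\pi),\qquad d(\pi):=\inf_{x\in X}L_w(x,\pi).$$

Let $\mathcal M:=\{(x,\pi)\mid L_w(x,\pi)=d(\pi)\}$, and let $\mathcal M^\circ$ be its projection on $\Pi$. We call the elements of $\mathcal M^\circ$ *admissible*. The dual problem is

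$$\text{(DP)}\qquad \alpha:=\sup_{(x,\pi)\in\mathcal M}L_w(x,\pi),$$

with $\sup\varnothing=-\infty$. The scheme of [1] also allows subsets of $\mathcal M$, which can only decrease the value. Since $L_w(x,\pi)\le f(x)$ for feasible $x$,

$$\alpha=\sup_{\pi\in\mathcal M^\circ}d(\pi)\le\sup_{\pi\in\Pi}d(\pi)\le p(0).\tag{1}$$

The *zero duality gap property* means $\alpha=p(0)$. According to [1, Theorem 3.4], it follows from Assumptions $\mathcal A$ and $\mathcal C$ when $p$ is lsc at $0$. The argument given there proves only that the last inequality in (1) is an equality.

The *classical scheme* is $w(u,v;\lambda)=u+\langle\lambda,v\rangle$ with $\Pi=\mathbb R^m_+$. It satisfies Assumptions $\mathcal A$ and $\mathcal B$ and gives $L_w=f-\langle\lambda,g\rangle$. For a differentiable convex problem on $\mathbb R^n$, (DP) is then the Wolfe dual.

**Definition 2.1** The function $w(\cdot;\pi)$ has a *plateau* iff it is constant on a nonempty open subset of $\mathbb R^{1+m}$.

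A function strictly increasing in $u$ has no plateau. This includes all functions $u+\varphi(v;\pi)$, and hence the usual penalty functions and augmented Lagrangians.

We write $D^2F[\xi]$ for the second derivative of $F$ in the direction $\xi$. For a $C^2$ function $\beta(x)$ and $s>0$, direct differentiation gives

$$D^2\Big(\frac{\beta^2}{s}\Big)[(\xi,\tau)]=\frac2s\Big(\langle\nabla\beta,\xi\rangle-\frac{\beta\tau}{s}\Big)^2+\frac{2\beta\,D^2\beta[\xi]}{s}.\tag{2}$$

## 3 Attained Minima and the Zero Duality Gap Property

### 3.1 The Set of Admissible Multipliers

In this subsection and the next, we use the classical scheme. We begin with a family of problems that share one perturbation function. The map

$$x(\lambda):=\Big(\frac1{1+\lambda_1},\dots,\frac1{1+\lambda_m}\Big)$$

is a homeomorphism of $\mathbb R^m_+$ onto $(0,1]^m$.

**Lemma 3.1** *Let $D$ be $\mathbb R^m$ or $[0,1]^m$, and let $Y$ be a metric space. Let $\Psi:D\times Y\to\mathbb R_+$ satisfy $\inf_Y\Psi(x,\cdot)=0$ for all $x\in D$. Suppose that $E:=\{x\in D\mid\Psi(x,\cdot)\text{ has a zero}\}$ contains $0$, and consider*

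$$\min\ |x-\mathbf 1|^2+\Psi(x,z),\quad\text{s.t.}\quad(x,z)\in D\times Y,\quad-x_i^2\ge0,\quad i=1,\dots,m.\tag{3}$$

(i) *The problem is solvable, $p(0)=m$, and $p$ is the lsc function*

$$p(y)=\sum_{i=1}^m\big(1-\sqrt{-y_i}\big)_+^2\ \text{ if }y\le0,\qquad p(y)=+\infty\ \text{ otherwise}.\tag{4}$$

(ii) *One has $d(\lambda)=m-\sum_ix_i(\lambda)$ and $\mathcal M^\circ=\{\lambda\ge0\mid x(\lambda)\in E\}$. In particular, $\sup d=p(0)$.*

(iii) *If $\mathbf 1\in E$, then Assumption $\mathcal C$ holds for any reference point $(\mathbf 1,z)$ with $\Psi(\mathbf 1,z)=0$.*

*Proof* Taking the infimum over $z$ first gives (4). Any $(0,z)$ with $\Psi(0,z)=0$ is a solution. Completing squares, we get

$$L_w((x,z),\lambda)=m-\sum_ix_i(\lambda)+\sum_i(1+\lambda_i)\big(x_i-x_i(\lambda)\big)^2+\Psi(x,z),$$

which gives (ii). In (iii), the objective is nonnegative and vanishes at the reference point, so $\mathcal K\subset-\mathbb R^{1+m}_+$. A sum of nonpositive numbers is at most each of its terms. Hence Assumption $\mathcal C$ holds with $a=1$. □

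**Example 3.1** Consider

$$\min\ (x-1)^2+\frac{(x^2-x)^2}{s},\quad\text{s.t.}\quad(x,s)\in\mathbb R\times[1,\infty),\quad-x^2\ge0,$$

with reference point $(1,1)$. Since $x^2-x\ge-1/4$, formula (2) shows that the problem is convex. Lemma 3.1 applies with $E=\{0,1\}$. Thus the problem is solvable, $p$ is lsc, and Assumptions $\mathcal A$, $\mathcal B$ and $\mathcal C$ hold. However, $\mathcal M^\circ=\{0\}$ and

$$\alpha=0<1=p(0).$$

So Theorem 3.4 and Corollary 3.3 of [1] fail as stated.

The next lemma prescribes the set $E$ freely. A nonsmooth, extended-real-valued analogue can be read off from Klee's theorem [13]. We need a function that is finite and smooth on the whole space.

Fix the $C^\infty$ function $\chi:\mathbb R\to\mathbb R_+$ with $\chi(s)=0$ for $s\ge0$ and $\chi''(s)=\exp(1/s)$ for $s<0$. It is convex, nonincreasing, and positive on $(-\infty,0)$.

**Lemma 3.2** *For every $F_\sigma$ set $E\subset\mathbb R^n$, there is a $C^\infty$ function $\psi:\mathbb R^n\times\mathbb R\to\mathbb R_+$ such that:*

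(i) *$|x|^2+\psi(x,s)$ is convex;*

(ii) *$\psi(x,s)\to0$ as $s\to+\infty$;*

(iii) *for $x\in E$, $\psi(x,s)=0$ for all large $s$, while for $x\notin E$, $\psi(x,\cdot)$ is positive and strictly decreasing.*

*If $E$ is closed, one can also arrange that $\psi(x,s)\ge\chi(s)$, with equality for $x\in E$.*

*Proof* Write $E=\bigcup_{k\ge1}C_k$ with closed sets $C_1\subset C_2\subset\cdots$, taking $C_k=E$ if $E$ is closed. Choose $\beta_k\in C^\infty(\mathbb R^n)$, bounded together with each of its derivatives, whose zero set is $C_k$. Such a function is obtained by writing $\mathbb R^n\setminus C_k$ as a countable union of open balls and summing nonnegative bump functions with rapidly decreasing weights.

Let $\omega:\mathbb R\to[0,1]$ be $C^\infty$, with $\omega=0$ on $(-\infty,-2]$ and $\omega=1$ on $[-1,\infty)$. Put

$$\sigma_k(s):=\omega(s)\chi(s-k),\qquad\theta_k(x,s):=\beta_k(x)^2\sigma_k(s)^2.$$

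The function $\sigma_k$ vanishes outside $(-2,k)$ and is positive on $[-1,k)$. Moreover, $\sigma_k\sigma_k''\ge0$ outside $[-2,-1]$. With $b:=\langle\nabla\beta_k,\xi\rangle$, we have

$$D^2\theta_k[(\xi,\tau)]=2(\beta_k\sigma_k'\tau+2b\sigma_k)^2+\big(2\beta_kD^2\beta_k[\xi]-6b^2\big)\sigma_k^2+2\beta_k^2\sigma_k\sigma_k''\tau^2.$$

Since $\chi''$ has a positive minimum on $[-2,-1]$, there is $c_k>0$ such that, everywhere,

$$D^2\theta_k[(\xi,\tau)]\ge-c_k\big(|\xi|^2+\chi''(s)\tau^2\big).\tag{5}$$

Choose $\varepsilon_k>0$ so small that $\varepsilon_kc_k\le2^{-k}$ and all partial derivatives of $\varepsilon_k\theta_k$ of orders $0,\dots,k$ are bounded by $2^{-k}$. Then

$$\psi(x,s):=\chi(s)+\sum_{k\ge1}\varepsilon_k\theta_k(x,s)$$

is $C^\infty$. By (5), the second derivative of $|x|^2+\psi$ in the direction $(\xi,\tau)$ is at least $|\xi|^2$. This gives (i).

Let $j\ge1$ be an integer and $s\ge j$. Then $\chi(s)$ and the terms with $k\le j$ vanish. Hence $\psi(x,s)\le2^{-j}$, which gives (ii). If $x\in C_j$, the remaining terms vanish too.

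Let $x\notin E$. For $s<0$ we have $\chi(s)>0$, and for $s\ge0$ every term with $k>s$ is positive. A positive convex function that tends to $0$ at $+\infty$ is strictly decreasing, so (iii) holds. The last assertion is clear from the definition of $\psi$. □

**Theorem 3.1** *Consider the classical scheme with $m\ge1$ constraints.*

(i) *For every $F_\sigma$ set $S\subset\mathbb R^m_+$, there is a solvable smooth convex problem on $X=\mathbb R^{m+1}$ with perturbation function (4) such that*

$$\mathcal M^\circ=S,\qquad\alpha=\sup_{\lambda\in S}\sum_{i=1}^m\frac{\lambda_i}{1+\lambda_i}.$$

*If $0\in S$, then Assumption $\mathcal C$ holds for a suitable reference point.*

(ii) *If $X\subset\mathbb R^n$ is closed and $f,g$ are continuous, then $\mathcal M^\circ$ is an $F_\sigma$ set.*

(iii) *If $S$ consists of two interior points of $\mathbb R^m_+$, then no $C^1$ convex problem on $X=\mathbb R^n$ with $n\le m$ has $\mathcal M^\circ=S$.*

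*Proof* (i) The set $S$ is σ-compact, and so is $E:=\{0\}\cup x(S)$. Take $\psi$ from Lemma 3.2, and apply Lemma 3.1 with $D=\mathbb R^m$, $Y=\mathbb R$ and $\Psi=\psi$. The objective is convex because it differs from $|x|^2+\psi$ by an affine function. Since $x(\cdot)$ is injective and never zero, $x(\lambda)\in E$ iff $\lambda\in S$.

(ii) The set $\mathcal M$ is the intersection, over $x'\in X$, of the closed sets $\{(x,\lambda)\mid L_w(x,\lambda)\le L_w(x',\lambda)\}$. It is therefore σ-compact, and so is its projection.

(iii) Suppose that $\mathcal M^\circ=S=\{\lambda^1,\lambda^2\}$. Let $J(x)$ be the $n\times m$ matrix with columns $\nabla g_i(x)$. By convexity, $(x,\lambda)\in\mathcal M$ iff $\lambda\ge0$ and $\nabla f(x)=J(x)\lambda$.

The set $Z:=\{x\mid(x,\lambda^1)\in\mathcal M\}$ is nonempty and closed. For $x\in Z$, the matrix $J(x)$ is injective, since otherwise $\mathcal M^\circ$ would contain a segment through $\lambda^1$. Hence $n=m$ and $J(x)$ is invertible. For $x'$ near $x$, the vector $J(x')^{-1}\nabla f(x')$ is close to $\lambda^1$. It is then nonnegative and admissible, so it equals $\lambda^1$. Thus $Z$ is open, and $Z=\mathbb R^n$. At every $x$, the equation $\nabla f(x)=J(x)\lambda$ now has the unique solution $\lambda^1$. This contradicts $\lambda^2\in\mathcal M^\circ$. □

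**Remark 3.1** As $S$ varies, $\alpha$ takes every value in $\{-\infty\}\cup[0,m]$, while $p$ and $d$ do not change. Hence no condition on $p$ and $d$ characterizes the zero duality gap property, even for solvable smooth convex problems.

### 3.2 Complexity of the Zero Duality Gap Property

One might look for a usable criterion in terms of $f$ and $g$ instead. The next theorem rules out a polynomial-time one, unless P = NP. Two ideas in the proof have precedents: Plaisted [15] encoded truth assignments by points of the unit circle, and Tarasov and Vyalyi [16] evaluated arithmetic circuits by convex programs.

**Theorem 3.2** *From a 3-CNF formula one can construct, in polynomial time, a problem (P) with $m=2$ such that:*

(i) *$X=[0,1]^q\times[1,\infty)$, $g_i=-x_i^2$ for $i=1,2$, and $f=f_0+f_1/s$, where $s$ is the last variable and $f_0,f_1$ are polynomials in the other variables, of degree at most $8$ and with rational coefficients;*

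(ii) *the problem is convex and solvable, its perturbation function is (4), and the classical scheme satisfies Assumptions $\mathcal A$, $\mathcal B$ and $\mathcal C$ for a suitable reference point;*

(iii) *for that scheme, $\alpha=p(0)=2$ if the formula is satisfiable, and $\alpha=0$ otherwise.*

*Consequently, deciding the zero duality gap property is NP-hard for such problems.*

*Proof* Let the formula have $n$ variables and $N$ clauses.

*Step 1: a polynomial that computes fourth powers.* For $z,z'\in[0,1]^4$, put

$$\zeta(z):=(z_1-z_3)+\mathrm i\,(z_2-z_4)\in\mathbb C,$$

$$G(z,z'):=|\zeta(z)-\zeta(z')^4|^2+2z_1z_3+2z_2z_4\ge0.$$

If $|\zeta(z')|\le1$ and $\zeta(z')^4=a+\mathrm ib$, then $G(\cdot,z')$ has exactly one zero in $[0,1]^4$, namely

$$z=\big(a_+,\,b_+,\,(-a)_+,\,(-b)_+\big).\tag{6}$$

Since $|\zeta(z)|^2+2z_1z_3+2z_2z_4=|z|^2$, the polynomial $G-|z|^2$ is affine in $z$. On $[0,1]^8$, therefore, $D^2G[(\xi,\xi')]\ge2|\xi|^2-c_0(|\xi||\xi'|+|\xi'|^2)$ for an absolute constant $c_0$. Hence there is an absolute integer $c\ge1$ with

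$$D^2G[(\xi,\xi')]\ge|\xi|^2-c|\xi'|^2.\tag{7}$$

*Step 2: the problem.* The variables are $x\in[0,1]^2$, $z^1,\dots,z^n\in[0,1]^4$ and $s\ge1$. Write $z^0:=(x_1/2,x_2/2,0,0)$.

Assign the linear form $z^k_3+z^k_4$ to the $k$th Boolean variable, and the form $z^k_1+z^k_2$ to its negation. Let $\beta_j$ be the product of $2-x_1-x_2$ and the forms of the literals in the $j$th clause. Up to renaming variables, only finitely many polynomials arise in this way. After enlarging the absolute constant $c$, we thus have

$$|2\beta_jD^2\beta_j[\xi]|\le c|\xi|^2\tag{8}$$

on the unit cube. Put $\varepsilon:=1/(2c)$ and

$$\Psi(x,z,s):=\sum_{k=1}^n\varepsilon^kG(z^k,z^{k-1})+\frac{\varepsilon^n}{2cN}\sum_{j=1}^N\frac{\beta_j^2}{s}.\tag{9}$$

Consider (3) with $D=[0,1]^2$ and this $\Psi$. It has the form required in (i), and its coefficients can be written down in polynomial time.

*Step 3: convexity.* Let $\xi=(\xi^x,\xi^1,\dots,\xi^n)$ be a direction in the variables $(x,z)$. By (7), the second derivative of $|x-\mathbf 1|^2+\sum_k\varepsilon^kG(z^k,z^{k-1})$ is at least

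$$\Big(2-\frac{c\varepsilon}4\Big)|\xi^x|^2+\sum_{k=1}^n(\varepsilon^k-c\varepsilon^{k+1})|\xi^k|^2\ge\frac{\varepsilon^n}2|\xi|^2.$$

By (2) and (8), the second derivative of the last term of (9), in any direction $(\xi,\tau)$, is at least $-\varepsilon^n|\xi|^2/2$. So the objective is convex on $X$.

*Step 4: the set $E$.* Fix $x\in[0,1]^2$. By (6), the first sum in (9) vanishes at exactly one point $z(x)$, and

$$\zeta(z^k(x))=\Big(\frac{x_1+\mathrm ix_2}2\Big)^{4^k}.\tag{10}$$

Letting $s\to\infty$ shows that $\inf\Psi(x,\cdot)=0$. The set $E$ of Lemma 3.1 consists of those $x$ for which all $\beta_j$ vanish at $(x,z(x))$. It contains $0$, because $z(0)=0$. It contains $\mathbf 1$, because of the factor $2-x_1-x_2$. Lemma 3.1 now completes the proof of (ii).

Suppose that $x\in E\setminus\{0,\mathbf 1\}$. Every clause then has a literal whose form vanishes at $z(x)$. By (10), $z^k(x)\ne0$, so the forms of two opposite literals cannot both vanish. Making all literals with vanishing forms true satisfies the formula. For an unsatisfiable formula we therefore have $E=\{0,\mathbf 1\}$, $\mathcal M^\circ=\{0\}$ and $\alpha=0$.

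Conversely, take a satisfying assignment. Set $a_k=0$ if the $k$th variable is true and $a_k=2$ otherwise, and let

$$\rho:=\sum_{k=1}^na_k4^{-k}+\tfrac12\,4^{-n}\in(0,1).$$

For $0<t\le1$, let $x^t\in(0,1]^2$ be the point of norm $t$ whose polar angle is $\rho$ right angles. Modulo $4$, the number $4^k\rho$ lies in $(a_k,a_k+1)$. By (10), $\zeta(z^k(x^t))$ lies in the first quadrant if $a_k=0$, and in the third if $a_k=2$. By (6), the form of every true literal vanishes, so $x^t\in E$. Lemma 3.1(ii) gives $\alpha\ge2-x^t_1-x^t_2$. Letting $t\downarrow0$, we obtain $\alpha=2$.

The last assertion follows from the NP-completeness of 3-SAT [17]. □

### 3.3 Separation Functions That Close the Gap

We now let $w$ vary, and ask whether a better separation function makes lower semicontinuity of $p$ sufficient. The next theorem covers all countable parameter sets and all closed or open subsets of Euclidean spaces. Its proof combines Lemma 3.2 with a diagonal argument of du Bois-Reymond's type.

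**Theorem 3.3** *Let $\Pi$ be a σ-compact topological space. Let $w\in\mathcal W_R(\Pi)$ satisfy Assumptions $\mathcal A$ and $\mathcal B$, and let each $w(u,v;\cdot)$ be lsc. Then there are a solvable smooth convex problem on $X=\mathbb R^2$, with $p$ lsc at $0$, and a feasible reference point such that*

$$w(\cdot;\pi)\ \text{ has a plateau for every }\pi\in\mathcal M^\circ.\tag{11}$$

*In particular, if $w$ has no plateaus, then $\mathcal M=\varnothing$.*

*If, in addition, $w(u,0;\pi)$ is continuous in $(u,\pi)$ and strictly increasing in $u$, then one such problem satisfies (11) for every reference point.*

*Proof* First, $w$ is jointly lsc. Indeed, if $w(z;\pi)>a$, then $w(z-\varepsilon\mathbf 1;\pi)>a$ for some $\varepsilon>0$. This inequality persists for $\pi'$ near $\pi$. Monotonicity then gives $w(z';\pi')>a$ for all $z'\ge z-\varepsilon\mathbf 1$.

Write $\Pi$ as an increasing union of compact sets $\Pi_k$. Put $J_k:=\{1\}$ for the first assertion, and $J_k:=[-k,k]$ for the second. In either case, the function

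$$(c,\pi,\delta)\mapsto w(c+1/k,-\delta\mathbf 1;\pi)-w(c,0;\pi)$$

is lsc on $J_k\times\Pi_k\times\mathbb R$ and positive at $\delta=0$. In the first case, this uses $w(1,0;\pi)=1$ and $w(1+1/k,0;\pi)\ge1+1/k$. By compactness, there is $\delta_k\in(0,1)$ with

$$w(c+1/k,-\delta_k\mathbf 1;\pi)>w(c,0;\pi),\qquad\forall(c,\pi)\in J_k\times\Pi_k.\tag{12}$$

Define

$$h(x):=\sum_{j\ge1}\frac{2^{-j}\min\{\delta_1,\dots,\delta_j\}}{\chi(-1)}\,\chi(1/j-x).$$

The series and its termwise derivatives converge locally uniformly. Thus $h$ is $C^\infty$, convex and nondecreasing, and $h(x)>0$ iff $x>0$. Only the terms with $j>k$ contribute at $x=1/k$. Hence $h(1/k)<\delta_k$, and so $h(1/k)^2<\delta_k$.

Take $\psi$ from Lemma 3.2 for the closed set $E=\{0\}\subset\mathbb R$, and put $F(t,s):=t^2+\psi(t,s)$. Our problem has the data

$$f(x,s):=F(x,s)-2x,\qquad g_i(x,s):=-F(h(x),s),\quad i=1,\dots,m.$$

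The function $F$ is convex, and $F(\cdot,s)$ is minimized at $0$. Therefore $F(\cdot,s)$ is nondecreasing on $\mathbb R_+$, and $F(h(x),s)$ is convex. So the problem is smooth and convex.

Its feasible set is $\{x\le0,\ s\ge0\}$. We have $f\ge0$ whenever $x\le0$, and $f(0,0)=0$. So the problem is solvable and $p(0)=0$. If $g(x,s)\ge y$, then $h(x)^2\le|y|$. Since $f\ge-2x$,

$$p(y)\ge-2\sup\{x\mid h(x)^2\le|y|\}\longrightarrow0\quad\text{as }y\to0.$$

Thus $p$ is lsc at $0$.

Let $c$ denote the objective value at the reference point. For the first assertion, choose a feasible reference point with $c=1$. One exists because $f(0,0)=0$ and $f(x,0)\to+\infty$ as $x\to-\infty$. For the second assertion, let the reference point be arbitrary.

Let $((x,s),\pi)\in\mathcal M$, so that $A(x,s)$ maximizes $w(\cdot;\pi)$ on $\mathcal K$. Choose $k\ge2$ with $(c,\pi)\in J_k\times\Pi_k$. As $s'\to+\infty$,

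$$A(1/k,s')\longrightarrow\big(c+2/k-1/k^2,\ -h(1/k)^2\mathbf 1\big).$$

This limit exceeds $(c+1/k,-\delta_k\mathbf 1)$ in every coordinate. By (12) and monotonicity,

$$w(A(x,s);\pi)>w(c,0;\pi).$$

If $x\le0$, then $A(x,s)\le(c,0)$, which contradicts this inequality. Hence $x>0$ and $h(x)>0$.

By Lemma 3.2(iii), $A(x,s+1)$ now exceeds $A(x,s)$ in every coordinate. Maximality and monotonicity force $w(\cdot;\pi)$ to be constant on the box between these two points. This box has nonempty interior, which proves (11). □

Plateaus are therefore necessary. We next show that they can also suffice, with one parameter and without Assumption $\mathcal C$. Put $\nu(v):=\max\{0,-v_1,\dots,-v_m\}$ and, with $1/0:=+\infty$, define for $r\ge1$

$$W(u,v;r):=\min\Big\{u,\frac1{\nu(v)}\Big\}-r\nu(v),\qquad w^\sharp(u,v;r):=1+\frac{\lceil r(W(u,v;r)-1)\rceil}{r}.$$

**Theorem 3.4** *The function $w^\sharp$ belongs to $\mathcal W_R([1,\infty))$, is jointly lsc, and satisfies Assumptions $\mathcal A$ and $\mathcal B$. For every problem (P) with $p(0)$ finite and every reference point, the zero duality gap property with respect to $w^\sharp$ holds if and only if $p$ is lsc at $0$.*

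*In that case, every $r\ge1$ is admissible. Moreover, any choice of $(x_r,r)\in\mathcal M$ satisfies $f(x_r)\to p(0)$ and $\nu(g(x_r))\to0$ as $r\to\infty$.*

*Proof* The function $W$ is continuous, and nondecreasing in $(u,v)$. The ceiling function is lsc and nondecreasing. So $w^\sharp$ is jointly lsc and satisfies Assumption $\mathcal B$. Moreover,

$$W\le w^\sharp<W+1/r.\tag{13}$$

We have $W=u$ for $v\ge0$, and $W\to-\infty$ as $r\to\infty$ otherwise. Together with $w^\sharp(1,0;r)=1$, this gives Assumption $\mathcal A$. Since also $w^\sharp(0,v;1)=0$ for $v\ge0$, we get $w^\sharp\in\mathcal W_R([1,\infty))$.

Put $c:=f(\bar x)-p(0)$. Suppose that $p$ is not lsc at $0$. Then there are $\varepsilon>0$ and points $x^k$ with $\nu(g(x^k))\to0$ and $f(x^k)\le p(0)-\varepsilon$. For every $r$, we have $\liminf_kW(A(x^k);r)\ge c+\varepsilon$. By (13), $d(r)\le p(0)-\varepsilon$, so $\alpha<p(0)$. This direction is an instance of [1, Theorem 3.3].

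Now let $p$ be lsc at $0$, and let $\varepsilon>0$. Choose $\delta\in(0,\varepsilon)$ such that $f(x)\ge p(0)-\varepsilon$ whenever $\nu(g(x))\le\delta$. Then

$$W(A(x);r)\le\begin{cases}c+\varepsilon,&\text{if }\nu(g(x))\le\delta,\\ 1/\delta-r\delta,&\text{otherwise}.\end{cases}\tag{14}$$

Thus $w^\sharp(A(\cdot);r)$ is bounded above. Its values lie in $1+r^{-1}\mathbb Z$, so it attains its supremum, and $r$ is admissible. For large $r$, (13) and (14) give $d(r)\ge p(0)-\varepsilon-1/r$. By (1), $\alpha=p(0)$.

Finally, $d(r)\le p(0)$ and (13) imply $W(A(x_r);r)>c-1/r$. Since $W\le u$, we get $f(x_r)<p(0)+1/r$. For large $r$, the second case of (14) is impossible at $x_r$. Hence $\nu(g(x_r))<\varepsilon$ and $f(x_r)\ge p(0)-\varepsilon$. □

**Remark 3.2** The equivalence in Theorem 3.4 does not depend on the jumps of $w^\sharp$. On the closed parameter set $\{(r,a,b)\mid r\ge1,\ a\le b,\ 1\notin(a,b)\}$, consider the continuous function

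$$w:=\max\{W,\min\{b,2W-a\}\}.$$

We have $w\ge W$, with equality wherever $W\notin(a,b)$. So $w$ is a regular weak separation function satisfying Assumptions $\mathcal A$ and $\mathcal B$, and the necessity proof above applies to it.

If $p$ is finite and lsc at $0$, take $b:=\sup_{\mathcal K}W(\cdot;r)$ and $a<b$ close to $b$. Then $w\le b$ on $\mathcal K$, with equality wherever $W\ge(a+b)/2$. Thus $(r,a,b)$ is admissible, and (14) again gives $\alpha=p(0)$.

### 3.4 Analytic Data

The problems in Theorems 3.1(i) and 3.3 are $C^\infty$ on the whole space, while Example 3.1 is analytic on a half-plane. For the classical scheme, no solvable convex counterexample is analytic on the whole space. Rockafellar [18] proved the corresponding statement for the ordinary dual. We use the same property of analytic convex functions to obtain admissible multipliers.

**Proposition 3.1** *Let (P) be solvable and convex, with $X=\mathbb R^n$ and real-analytic $f,g$. Then the classical scheme has the zero duality gap property.*

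*Proof* An analytic convex function that is constant on a segment is constant on the line through it. It is then constant on every parallel line [11, Corollary 8.6.1].

Choose a solution $x^*$ with the fewest active constraints, and let $I$ be its active set. Let $V$ be the subspace of directions along which $f$ and all $g_i$, $i\in I$, are translation invariant. Put

$$\Phi:=\max\{f-f(x^*),\ -g_i\ (i\in I)\}.$$

Suppose that $\Phi(x)\le0$. For small $t>0$, the point $x^*+t(x-x^*)$ is a solution whose active set is contained in $I$, and hence equals $I$. So $f$ and the $g_i$, $i\in I$, are constant on the segment of these points, and $x-x^*\in V$.

On $Y:=x^*+V^\perp$ we therefore have $\{\Phi\le0\}=\{x^*\}$. By [11, Corollary 8.7.1], all sublevel sets of $\Phi$ on $Y$ are compact. It follows that, for $\varepsilon>0$, the problem

$$\min f(x),\quad\text{s.t.}\quad x\in Y,\quad g_i(x)\ge-\varepsilon,\quad i\in I,$$

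has a solution $x_\varepsilon$. Since $\Phi(x_\varepsilon)\le\varepsilon$, we have $x_\varepsilon\to x^*$ as $\varepsilon\downarrow0$.

The point $x^*$ is a Slater point of this problem. Hence there is $\lambda\ge0$, supported on $I$, such that $x_\varepsilon$ minimizes $f-\langle\lambda,g\rangle$ on $Y$ and $\lambda_i(g_i(x_\varepsilon)+\varepsilon)=0$ for all $i$. By invariance along $V$, it is a minimizer on $\mathbb R^n$. Thus $(x_\varepsilon,\lambda)\in\mathcal M$ and

$$\alpha\ge f(x_\varepsilon)+\varepsilon\sum_i\lambda_i\ge f(x_\varepsilon)\longrightarrow p(0).\qquad\square$$

## 4 Conclusions

Requiring an exact minimizer of the Lagrange function lets the unified scheme contain Wolfe duality, but it breaks the link between the duality gap and the perturbation function. For the classical Lagrange function and solvable convex problems, the admissible multipliers can form an arbitrary $F_\sigma$ set, and recognizing a zero gap is NP-hard with two multipliers. For lsc separation functions satisfying Assumptions $\mathcal A$ and $\mathcal B$ on σ-compact parameter sets, the link can be restored for all problems of finite value, but only by functions with plateaus.

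Our reduction stores a truth assignment in the direction along which two multipliers tend to infinity. It gives no information about a single constraint, and we leave the complexity of that case open.
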